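# The price of Smale's condition and of higher order majorant conditions for self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Newton's method, Smale's $\gamma$-condition and the Nesterov–Nemirovskii condition (self-concordance) are two cases of one majorant condition. Methods of higher order need derivatives that self-concordance does not control. We determine what it costs to control them by changing the barrier. Let $K\subset\mathbb R^n$ be a bounded convex domain with a self-concordant barrier of parameter $\nu$, where $2\le\nu\le n$, and put $\ell=2+\log(n/\nu)$. We prove that $K$ has a barrier of parameter $O(n/\ell)$ satisfying Smale's condition $\gamma\le1$ in its local norms. Some such domains require a parameter of order at least $n/(\ell\log\ell)^2$, even when extra variables are allowed. Thus, in the worst case, Smale's condition loses all but a polylogarithmic part of the advantage of a small barrier parameter. For each fixed $k\ge4$, the worst-case parameter needed to control the derivatives up to order $k$ has the exact order $n(\nu/n)^{1/(k-2)}$. This gives the price of uniform convergence of order $p$ for Euler's methods, and of uniform cubic convergence for a multiparametric Newton-like family.

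Keywords: Majorant conditions, Smale-type assumption, Nesterov–Nemirovskii condition, Self-concordant barrier, Newton-like methods.

2020 MSC: 65H10, 90C25, 90C51, 52A41.

## 1. Introduction

Let $f$ be a nonlinear operator between Banach spaces. A solution $\sigma$ of

$$f(w)=0\tag{1.1}$$

is usually approximated by Newton's method or by a method of higher order. The methods of Chebyshev and Halley, and the super-Halley method, belong to the multiparametric Newton-like (MNL) family of Hernández and Romero [8]:

$$w_+=w-\Big(I+\frac12L_f(w)+\sum_{m\ge2}S_mL_f(w)^m\Big)f'(w)^{-1}f(w).\tag{1.2}$$

Here $L_f=(f')^{-1}f''(f')^{-1}f$, and $\sum S_mt^m$ has a positive radius of convergence.

For Newton's method, majorant conditions unify the theorems of Kantorovich, Smale [19] and Nesterov–Nemirovskii [16]; see [5, 20]. Kumari and Parida [9] sought the same unification for (1.2). With $\Gamma_0=f'(w_0)^{-1}$, they use the condition of Ling and Xu [13]:

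$$\|\Gamma_0[f''(v)-f''(w)]\|\le g''(\|v-w\|+\|w-w_0\|)-g''(\|w-w_0\|),\qquad \|\Gamma_0f''(w_0)\|\le g''(0).\tag{1.3}$$

In their Nesterov–Nemirovskii case, $f=F'$ for a self-concordant function $F$, and $g''(\alpha)=2\mu/(1-\alpha)^3$. Then (1.3) restricts the fourth derivative of $F$, and it does not follow from self-concordance (Example 3.5).

In the main application of self-concordance, however, only a convex domain is given, and the barrier $F$ may be chosen. The two theories should therefore be compared by asking whether a good self-concordant barrier can be replaced by an equally good one satisfying (1.3), or even Smale's condition.

By a *domain* we mean a nonempty bounded open convex subset $K$ of a Euclidean space. For a function $F$ with positive definite Hessian, the *local norm* is $\|h\|_w=(D^2F(w)[h,h])^{1/2}$. Let $k\in\{3,4,\dots,\infty\}$. We call such a function $F\in C^k(K)$ a *barrier of order $k$ with parameter $\vartheta$* if $F\to\infty$ at $\partial K$ and

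$$|DF(w)[h]|\le\sqrt\vartheta\,\|h\|_w,\qquad |D^jF(w)[h^j]|\le(j-1)!\,\|h\|_w^j\tag{1.4}$$

for all $w$, $h$ and all integers $3\le j\le k$. Three orders are classical:

- Order $3$ means a self-concordant barrier.
- Order $4$ means that (1.3) holds at every point with $\mu=1$ (Proposition 3.3).
- Order $\infty$ means that Smale's invariant of $F'$ is at most $1$ at every point.

The parameter measures the quality of the barrier, since the standard bound on the number of path-following steps is proportional to $\sqrt\vartheta$. Renegar and Shub [18] derived such bounds for linear programming from Smale's theory.

Every domain in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$ [16], and in fact with parameter $n$ [3, 4, 11]. Güler [7] bounded each higher derivative of the universal barrier of a cone by a constant depending only on its order. These constructions have a parameter of order $n$, whereas many domains have barriers with a much smaller parameter $\nu$.

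In this article we find how much of that advantage survives at order $k$. The answer is exact up to constants for every finite $k$, and up to logarithms for Smale's condition. In particular, there are domains with $\nu=2$ on which Smale's condition forces the parameter $n^{1-o(1)}$.

The upper bounds use a weighted form of the entropic barrier of Bubeck and Eldan [3]. The ordinary self-concordance of such weighted barriers is treated by Pafis [17]. Our estimate of their higher derivatives starts from the transport formula for the second derivative of a marginal, as in Ball, Barthe and Naor [1]. The lower bounds turn a barrier into a smooth approximation of the boundary, and show that such an approximation may not exist. Obstructions to smooth approximation in Hilbert space go back to Nemirovskii and Semenov [14]. Ours combines a random trigonometric sum with Lindeberg's replacement method [12] and a splitting into heavy and light terms as in [6].

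Subsection 1.1 lists the known results that we use. Section 2 contains the main theorem and its proof. Section 3 treats Smale's condition and the convergence of Newton-like methods as special cases.

### 1.1. Notation and auxiliary results

We write $|\cdot|$ for the Euclidean norm and $F^*$ for the convex conjugate. The letters $c,C$ denote positive constants that may change from line to line. A *lift* of $K$ is a domain, of any dimension, that some linear map sends onto $K$. In particular, $K$ is a lift of itself.

A function $V\in C^3(K)$ is *$\varepsilon$-self-concordant* if $D^2V\succ0$, $V\to\infty$ at $\partial K$, and $|D^3V[h^3]|\le2\varepsilon\|h\|^3$ in its local norm. We often use Banach's theorem [2] that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.

**Lemma 1.1** ([15, 16]). *Let $F$ be a barrier of order $3$ on $K$ with parameter $\vartheta$.*

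*(a) If $r=\|v-w\|_w<1$, then $v\in K$ and $(1-r)\|h\|_w\le\|h\|_v\le\|h\|_w/(1-r)$. The same holds for $F^*$ on the whole space.*

*(b) The function $e^{-F/\vartheta}$ is concave.*

*(c) If $K$ is a lift of the cube $(-1,1)^m$, then $\vartheta\ge m$.*

Part (c) follows from [16, Proposition 2.3.6], because partial minimization does not increase the parameter.

**Lemma 1.2** ([3, 4]). *For a domain $K\subset\mathbb R^n$, the conjugate of $\theta\mapsto\log\int_Ke^{\langle\theta,x\rangle}dx$ is a barrier of order $3$ on $K$ with parameter $n$.*

**Lemma 1.3** ([10]). *Let $s_1,\dots,s_N$ be independent uniform signs.*

*(a) Sums $\sum s_iu_i$ with values in a Euclidean space, and real polynomials of degree two in the $s_i$, satisfy $\|\cdot\|_{L^p}\le C_p\|\cdot\|_{L^2}$ for $p<\infty$.*

*(b) If $A\subset\mathbb R^N$ lies in the ball of radius $D$ about $0$ and has covering numbers $\mathcal N(t)$, then*

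$$\mathbb E\sup_{a\in A}\Big|\sum s_ia_i\Big|\le CD+C\int_0^D\sqrt{\log\mathcal N(t)}\,dt.$$

## 2. Main Result

We first state the theorem. We then prove three lemmas for its upper bounds and three for its lower bounds.

**Theorem 2.1.** *Let $2\le\nu\le n$, $\ell=2+\log(n/\nu)$ and $k\in\{4,5,\dots,\infty\}$.*

*(i) Every domain in $\mathbb R^n$ with a self-concordant barrier of parameter $\nu$ has a barrier of order $k$ with parameter at most*

$$C\,n\Big(\frac\nu n\Big)^{1/(k-2)}\quad(k<\infty),\qquad\qquad C\,\frac n\ell\quad(k=\infty).$$

*(ii) There is a domain $K\subset\mathbb R^n$ with a self-concordant barrier of parameter $\nu$ such that every barrier of order $k$, on every lift of $K$, has parameter at least*

$$c_k\,n\Big(\frac\nu n\Big)^{1/(k-2)}\quad(k<\infty),\qquad\qquad c_\infty\,\frac n{(\ell\log\ell)^2}\quad(k=\infty).$$

*The constant $C$ is absolute, and $c_k>0$ depends only on $k$.*

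**Remark 2.2.** For finite $k$ the two bounds have the same order. For $k=\infty$ they differ by a factor of order $\ell(\log\ell)^2$. We do not determine the exact power of the logarithm.

**Lemma 2.3.** *Let $J$ be convex and of class $C^k$, with $D^2J\succ0$. Let $A>0$ and $0<\zeta\le1$. Suppose that at a point $x$,*

$$|D^jJ[h^j]|\le(j-1)!\,\zeta A^{j-2}\|h\|_x^j\qquad(3\le j\le k).$$

*Then $J^*$ satisfies the same inequalities at $\nabla J(x)$, in its own local norm, with $6A$ in place of $A$.*

*Proof.* Normalize so that $x=\nabla J(x)=0$ and $D^2J(0)=I$. The multilinear term of degree $i\ge2$ in the Taylor expansion of $\nabla J$ has norm at most $\zeta A^{i-1}$. By induction on the degree, the terms of the inverse map $\nabla J^*$ are bounded by the coefficients of the formal solution $t(s)$ of

$$t=s+\frac{\zeta At^2}{1-At}.$$

Iteration of the right side from $t=0$ increases coefficientwise to $t(s)$. At $s=1/(6A)$ the iterates never exceed $1/(4A)$, so $t(s)-s\le\zeta/(12A)$. Hence the coefficient of $s^i$ is at most $\zeta(6A)^i/(12A)\le\zeta(6A)^{i-1}$. □

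**Lemma 2.4.** *There is an absolute $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $V(x,y)$, $y\in\mathbb R$, is $\varepsilon$-self-concordant on a domain, then*

$$W(x)=-\log\int e^{-V(x,y)}dy$$

*is $\varepsilon$-self-concordant on the projection of that domain.*

*Proof. Step 1: growth at the boundary.* Assume $\min V=0$. Call a function *moderate* if it is $O(e^{C\varepsilon^2V})$ with $C$ absolute. The implied constant may depend on $V$.

Let $\varphi(t)$ be the restriction of $V$ to a unit-speed ray from its minimizer, and put $a=\sqrt{\varphi''(t)}$. Self-concordance gives $\varphi''(t-s)\ge a^2/(1+\varepsilon sa)^2$, so $\varphi'(t)\ge ta^2/(1+\varepsilon ta)$. It follows that

$$a\le2\varepsilon\varphi'(t)+\frac1{\varepsilon t}.$$

The derivative of $\log D^2V[h,h]$ along the ray is at most $2\varepsilon a$ in absolute value. Hence $D^2V$ and its inverse are moderate, and then so are $DV$ and $D^3V$.

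For small $\varepsilon$, the extension of $e^{-V}$ by zero is therefore $C^3$. Thus $W$ is $C^3$ and tends to infinity at the boundary. Moderateness also justifies the integrations by parts below.

*Step 2: derivatives of $W$.* By restricting to a line, we may assume $x\in\mathbb R$ and work at $x=0$. Let $\mathbb E$ refer to the density proportional to $e^{-V(0,y)}$, and let $y_0$ be its mode. Define $v(y)$ by

$$(ve^{-V})'=(V_x-\mathbb EV_x)e^{-V},$$

with $ve^{-V}\to0$ at both endpoints. Since $|V_y|$ is bounded away from zero near the endpoints, $v$ is moderate. So are

$$u:=v'=V_yv+V_x-\mathbb EV_x\tag{2.1}$$

and its first two derivatives. Put $h=(1,v)$ and $r=\|h\|$. All norms and inner products in this proof are the local ones of $V$.

Substitute $y\mapsto y+xv(y)$ in the integral over a compact interval, differentiate up to three times at $x=0$, and let the interval exhaust the fibre. The boundary terms tend to zero. The new potential is $V(x,y+xv)-\log(1+xu)$, and by (2.1) its first $x$-derivative at $0$ does not depend on $y$. Therefore

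$$W''=\mathbb E(r^2+u^2)>0,\qquad W'''=\mathbb E\big(D^3V[h^3]-2u^3\big).\tag{2.2}$$

Rescale $x$ so that $\mathbb Er^2=1$. By reflection, it suffices to bound $W'''$ from above.

Write $D^3V[h,h,\cdot]=2\varepsilon r^2\langle\xi,\cdot\rangle$, where $\|\xi\|\le1$. Define the nonnegative numbers

$$U=\mathbb Eu^2,\qquad Z=\varepsilon^{-1}\mathbb E|u|^3,\qquad Y=\mathbb E\big[r^3(1-\langle\xi,h/r\rangle)\big].$$

Then (2.2) gives

$$W''=1+U,\qquad \frac{W'''}{2\varepsilon}\le\mathbb Er^3-Y+Z.\tag{2.3}$$

*Step 3: two integral inequalities.* Put

$$\mathcal D=V_{yy}^{-1/2}\partial_y,\quad e=(0,V_{yy}^{-1/2}),\quad p=\mathcal DV,\quad b=\langle h,e\rangle,\quad \delta=\tfrac12D^3V[e^3].$$

Then $|b|\le r$ and $|\delta|\le\varepsilon$. Integration by parts reads $\mathbb E\,\mathcal D\chi=\mathbb E[(p+\delta)\chi]$. Differentiation, using (2.1), gives

$$\mathcal Dp=1-\delta p,\qquad \mathcal Du=b+pu,$$

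$$\mathcal Db=D^3V[h,e,e]+u-\delta b,\qquad \mathcal D(r^2)=D^3V[h,h,e]+2bu.$$

Consequently $2u=\mathcal D^2u-(p-\delta)\mathcal Du-D^3V[h,e,e]$. Multiplying by $u|u|$ and integrating by parts, we get

$$2\mathbb E|u|^3\le\mathbb E\big[-2|u|(\mathcal Du)^2+2\varepsilon u^2|\mathcal Du|+2\varepsilon ru^2\big]\le\frac{\varepsilon^2}2\mathbb E|u|^3+2\varepsilon\,\mathbb Eru^2.$$

That is,

$$(1-\varepsilon^2/4)Z\le\mathbb Eru^2.\tag{2.4}$$

Next let $\chi\ge0$ be $C^1$, with $\chi(y_0)=0$ and with $\chi,\mathcal D\chi$ moderate. Integrating $\chi/(1+p)$ by parts over $y>y_0$, where $p\ge0$, gives

$$\mathbb E\Big[\frac{\mathcal D\chi}{1+p};\,y>y_0\Big]=\mathbb E\Big[\chi\,\frac{p^2+p+1+\delta}{(1+p)^2};\,y>y_0\Big].$$

The last fraction is at least $1/2$. By symmetry,

$$\mathbb E\chi\le2\,\mathbb E\frac{|\mathcal D\chi|}{1+|p|}.\tag{2.5}$$

*Step 4: $r$ is almost constant.* Put $\psi=r^2-u^2-2\varepsilon u$ and $z=\langle\xi-h/r,e\rangle$. Then $z^2\le2(1-\langle\xi,h/r\rangle)\le4$, and

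$$\tfrac12\mathcal D\psi=\varepsilon r^2z+\varepsilon(r-1)b-pu(u+\varepsilon).$$

Hence

$$\frac{|\mathcal D\psi|}{1+|p|}\le\Xi:=2\big(\varepsilon|z|\min(r^2,1)+3\varepsilon|r^2-1|+\varepsilon|u|+u^2\big).$$

Let $\Theta(t)=(1+t^2)^{3/4}-1$. This even convex function is comparable to $\min(t^2,|t|^{3/2})$ and satisfies $t\Theta'(t)\le2\Theta(t)$. Thus $\Theta(s+t)\le2\Theta(s)+2\Theta(t)$. Distinguishing whether $|t|\le|s|/8$, we also obtain

$$|\Theta'(s)t|\le\tfrac14\Theta(s)+16\,\Theta(t).$$

Now (2.5) with $\chi=\Theta(\psi-\psi(y_0))$ yields $\mathbb E\chi\le64\,\mathbb E\Theta(\Xi)$. Since $|r^2-\psi|\le\Xi$, it follows that $\mathbb E\Theta(r^2-\psi(y_0))\le C\,\mathbb E\Theta(\Xi)$. Jensen's inequality gives the same bound for $\Theta(1-\psi(y_0))$. Therefore

$$\Delta:=\mathbb E\Theta(r^2-1)\le C\,\mathbb E\Theta(\Xi)\le C\varepsilon(Y+\Delta+U+Z),$$

and $\Delta\le C\varepsilon(Y+U+Z)$ for small $\varepsilon$.

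Finally, $\mathbb Er^3-1=\mathbb E[(r-1)^2(r+\frac12)]\le C\Delta$ and $\mathbb E(r-1)_+^3\le C\Delta$. By (2.4) and Hölder's inequality,

$$(1-\varepsilon^2/4)Z\le U+(C\Delta)^{1/3}(\varepsilon Z)^{2/3}\le U+C\varepsilon(Y+U+Z).$$

So $Z\le(1+C\varepsilon)U+C\varepsilon Y$. For small $\varepsilon$, (2.3) now gives

$$\frac{W'''}{2\varepsilon}\le1+(1+C\varepsilon)U-(1-C\varepsilon)Y\le1+\frac32U\le(W'')^{3/2}.\qquad\square$$

**Lemma 2.5.** *There is an absolute $C_0$ with the following property. Let $r\ge1$, $0<\zeta\le1$ and $\varepsilon=\zeta e^{-5r^2}/C_0$. If $V$ is $\varepsilon$-self-concordant on a domain, then $\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-V(x)}dx$ satisfies*

$$|D^j\Lambda[h^j]|\le(j-1)!\,\zeta\,(4/r)^{j-2}\big(D^2\Lambda[h,h]\big)^{j/2}\qquad(j\ge3).$$

*Proof.* Let $h\ne0$. The numbers $D^j\Lambda(\theta)[h^j]$ are the cumulants of $\langle h,x\rangle$ under the density proportional to $e^{\langle\theta,x\rangle-V}$. By repeated use of Lemma 2.4, this variable has a density $e^{-W}$ with $W$ $\varepsilon$-self-concordant.

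The claim is invariant under affine changes of this variable. After dropping a normalizing constant, we may assume $W(0)=W'(0)=0$ and $W''(0)=1$. Put $W=\infty$ outside its domain. From $|((W'')^{-1/2})'|\le\varepsilon$ we get

$$W(t)\ge\frac{t^2}{2(1+\varepsilon|t|)}\quad\text{for all }t,\qquad \Big|W(t)-\frac{t^2}2\Big|\le\varepsilon|t|^3\quad\text{for }|t|\le\frac1{2\varepsilon}.$$

We may assume $8r\varepsilon\le1$. The first lower bound is then at least $2r|t|-4r^2$, so for all $t$,

$$|e^{-W(t)}-e^{-t^2/2}|\le C\varepsilon(1+|t|)^3e^{4r^2-2r|t|}.$$

For complex $|z|\le r$ this gives

$$\Big|\frac{e^{-z^2/2}}{\sqrt{2\pi}}\int e^{zt-W(t)}dt-1\Big|\le C\varepsilon e^{5r^2}=\frac{C\zeta}{C_0}.$$

Choose $C_0$ so large that the logarithm of the first term has modulus at most $\zeta/16$ on this disc. By Cauchy's inequalities, the cumulants satisfy $\kappa_2\ge1/2$ and $|\kappa_j|\le j!\,\zeta r^{-j}/16$ for $j\ge3$. Since $j2^{j/2}\le4^j$, the claim follows. □

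We turn to the lower bounds. In the next two lemmas, constants may depend on $k$ but not on $d$. Put $N=d^2$. Let $p_0=4k$ if $k<\infty$, and $p_0=12$ if $k=\infty$.

**Lemma 2.6.** *For large $d$ there are $a_1,\dots,a_N\in\{-1,1\}^d$ and $1\le\tau\le C\sqrt{\log d}$ with the following properties. The numbers $\rho_{ij}=\langle a_i,a_j\rangle/d$ satisfy $|\rho_{ij}|\le\tau/\sqrt d$ for $i\ne j$. For all $|h|\le1$, with $\xi_i=\langle a_i,h\rangle$,*

$$\sum_{|\xi_i|>\tau}\xi_i^2\le Cd,\qquad\sum_i\min(|\xi_i|,\tau)^{p_0}\le CN.\tag{2.6}$$

*Consequently,*

$$\sum_i\xi_i^4\le CN,\qquad\sum_{i\ne j}\rho_{ij}^{2l}\le CNd^{-l}\quad(2\le2l\le p_0,\ 1\le j\le N).\tag{2.7}$$

*Proof.* Choose the $a_i$ independently and uniformly. Put $b=\lfloor d/\log d\rfloor$ and $\tau^2=80d/b$. We show that each property holds with probability tending to one. For the bound on $\rho_{ij}$, this follows from Hoeffding's inequality.

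For fixed $h$ we have $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$. Thus a fixed set $I$ of $b$ indices has $\sum_I\xi_i^2>20d$ with probability at most $2^{b/2}e^{-5d}$. There are at most $e^{2d}$ such sets, and the sphere has a $\frac12$-net of at most $5^d$ points. Hence, with probability tending to one, $\sum_I\xi_i^2\le80d$ for all $I$ and $h$. Then fewer than $b$ indices have $|\xi_i|>\tau$, which proves the first bound in (2.6).

For fixed $h$, the second sum has mean at most $CN$. It exceeds its mean by $N$ with probability at most $\exp(-2N/\tau^{2p_0})$. Take a union bound over a $1/d$-net of the ball with at most $(3d)^d$ points. Moving $h$ by $1/d$ changes each term by at most $p_0\tau^{p_0-1}d^{-1/2}\le1$. This proves (2.6).

Finally, (2.7) follows from (2.6) and Hölder's inequality. For its second part take $h=a_j/\sqrt d$. □

The next lemma gives two probability distributions that a function with three bounded derivatives can tell apart, but that smoother functions cannot.

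**Lemma 2.7.** *Fix $k\in\{4,\dots,\infty\}$ and $0<\delta_0\le1/2$. There are $c_1,c_2>0$ such that the following holds for all large $d$. Put*

$$R=3,\quad T=c_1d^{\frac{k-3}{2(k-2)}}\quad(k<\infty),\qquad R=\sqrt{10\log d},\quad T=\frac{c_1\sqrt d}{\log d}\quad(k=\infty),$$

*and $\kappa=c_2/\log R$. There are a smooth function $\varphi$ on $\mathbb R^d$ with $\|D^j\varphi\|\le\delta_0$ for $0\le j\le3$, and random vectors $X_\pm$ with $|X_\pm|\le3R$, such that:*

*(a) The function $q(x)=\frac12|x|^2+\varphi(x)$ satisfies $\mathbb Eq(X_+)-\mathbb Eq(X_-)\ge3\kappa$.*

*(b) We have $|\mathbb EG(X_+)-\mathbb EG(X_-)|\le\kappa$ for every $G\in C^k(\mathbb R^d)$ with*

$$|\nabla G(0)|\le d,\qquad\sup_x\|D^jG(x)\|\le2(j-1)!\,T^{j-2}\quad(2\le j\le k).\tag{2.8}$$

*All norms here are Euclidean.*

*Proof. Step 1: construction.* Let $\omega$ be the density of $N(0,R^2)$. If $k=\infty$, let $\phi(t)=\cos t$. If $k<\infty$, choose a nonzero linear combination $\phi$ of $\cos t,\dots,\cos kt$ with

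$$\int t^l\phi(t)\omega(t)\,dt=0\qquad(0\le l\le k-2).\tag{2.9}$$

In both cases $\int\phi^2\omega\ge c$. Let $\Phi$ be the odd primitive of $\phi$. With the vectors of Lemma 2.6 and independent uniform signs $s_i$, put

$$P(x)=d^{-3/2}\sum_{i=1}^Ns_i\Phi(\langle a_i,x\rangle).$$

Let $X\sim N(0,R^2I/d)$. We write $\mathbb E_s$ for expectation over the signs and $\mathbb E$ for expectation over $X$.

We have $\mathbb E_s\mathbb E|\nabla P(X)|^2=\int\phi^2\omega$. Lemma 1.3(a) gives $\mathbb E_s\mathbb E|\nabla P(X)|^4\le C$. By the Paley–Zygmund inequality, the signs satisfy

$$\mathbb E|\nabla P(X)|^2\ge c\tag{2.10}$$

with probability at least some constant $c_0>0$.

We next bound, for $0\le j\le3$, $|x|\le4R$ and $|h|\le1$, the sum

$$D^jP(x)[h^j]=d^{-3/2}\sum_is_i\Phi^{(j)}(\langle a_i,x\rangle)\,\xi_i^j.$$

Let $\bar\xi_i$ be the nearest point to $\xi_i$ in $[-\tau,\tau]$. By the first bound in (2.6), replacing $\xi_i$ by $\bar\xi_i$ changes this expression by at most $C$. By (2.6), (2.7) and the Cauchy–Schwarz inequality, the map

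$$(x,h)\mapsto\big(\Phi^{(j)}(\langle a_i,x\rangle)\,\bar\xi_i^{\,j}\big)_{i\le N}$$

is bounded by $C\sqrt N$ and is $C\sqrt N$-Lipschitz. Its image is therefore covered by $(CR/t)^{2d}$ balls of radius $t\sqrt N$. Lemma 1.3(b) bounds the expected supremum of the signed sum by $C\sqrt{Nd\log R}=Cd^{3/2}\sqrt{\log R}$. Thus, with probability at least $1-c_0/3$,

$$\|D^jP(x)\|\le B:=C\sqrt{\log R}\qquad(|x|\le4R,\ 0\le j\le3).\tag{2.11}$$

We take $B\ge1$. Put $\widetilde X_\pm=X\pm B^{-1}\nabla P(X)$. Let $X_\pm=\widetilde X_\pm$ if $|X|\le2R$, and $X_\pm=0$ otherwise. The second event has probability at most $e^{-d/2}$, and $|\nabla P|\le Cd$ everywhere. So this truncation changes each expectation below by an exponentially small amount, uniformly over $G$ satisfying (2.8).

Under (2.11) we have $|X_\pm|\le3R$. On $\{|X|\le2R\}$, Taylor's formula gives

$$P(X_+)-P(X_-)\ge B^{-1}|\nabla P(X)|^2.$$

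Let $\varphi$ be a small constant multiple of $B^{-1}P$ times a radial cutoff, equal to $1$ for $|x|\le3R$ and to $0$ for $|x|\ge4R$. Then $\|D^j\varphi\|\le\delta_0$ for $j\le3$. By (2.10), for a suitable $c_2$,

$$\mathbb E\varphi(X_+)-\mathbb E\varphi(X_-)\ge4\kappa.$$

Part (a) will follow by applying (b) to $\frac12|x|^2$. It remains to prove (b), for all $G$ at once, on a set of signs of probability at least $1-c_0/3$.

*Step 2: replacing one term at a time.* Put

$$z_i(x)=B^{-1}d^{-3/2}s_i\phi(\langle a_i,x\rangle)a_i,\qquad Y_j(x)=x-\sum_{i<j}z_i(x)+\sum_{i>j}z_i(x).$$

Then $|z_i|\le C/d$, and $G(\widetilde X_+)-G(\widetilde X_-)$ is the telescoping sum of the terms $G(Y_j+z_j)-G(Y_j-z_j)$. The second order terms cancel in Taylor's formula, so

$$|\mathbb EG(\widetilde X_+)-\mathbb EG(\widetilde X_-)|\le\frac{CT}d+\frac2d\sum_{j=1}^N|I_j|,\tag{2.12}$$

where

$$I_j=\mathbb E\big[\phi(\langle a_j,X\rangle)\,DG(Y_j(X))[a_j/\sqrt d]\big].$$

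Fix $j$ and write $X=X^\perp+ta_j/d$. The variable $t=\langle a_j,X\rangle$ has density $\omega$ and is independent of $X^\perp$. Put

$$y(t)=Y_j(X^\perp+ta_j/d),\qquad Q(t)=DG(y(t))[a_j/\sqrt d].$$

Then $I_j=\mathbb E\int\phi Q\omega\,dt$. For $l\ge1$,

$$y^{(l)}(t)=\mathbf 1_{l=1}\frac{a_j}d+B^{-1}d^{-3/2}\sum_{i\ne j}\pm s_i\,\phi^{(l)}\big(\langle a_i,X^\perp\rangle+t\rho_{ij}\big)\rho_{ij}^l\,a_i.\tag{2.13}$$

*Step 3: finite $k$.* By (2.9), the first $k-1$ iterated primitives of $\phi\omega$ can be computed from either end of the real line. They are therefore bounded by $C\omega$. Integration by parts and the chain rule give

$$|I_j|\le C\,\mathbb E|Q^{(k-1)}(t)|\le CT^{k-2}\,\mathbb E\Pi_j,\qquad \Pi_j=\sum_{l_1+\dots+l_b=k-1}\ \prod_{i=1}^b|y^{(l_i)}(t)|.$$

The sum runs over all ordered partitions of $k-1$ into positive integers. Note that $\Pi_j$ does not depend on $G$.

For fixed $X$, (2.13), (2.7) and Lemma 1.3(a) give $(\mathbb E_s|y^{(l)}|^k)^{1/k}\le Cd^{-l/2}$ for $l\le k-1$. Hence $\mathbb E_s\Pi_j\le Cd^{-(k-1)/2}$. By Markov's inequality, with probability at least $1-c_0/3$,

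$$\sum_j\mathbb E\Pi_j\le Cd^{2-(k-1)/2}.$$

Then (2.12) is at most

$$\frac{CT}d+CT^{k-2}d^{-(k-3)/2}\le Cd^{-1/2}+Cc_1^{k-2}.$$

This is less than $\kappa/2$ if $c_1$ is small and $d$ is large.

*Step 4: $k=\infty$.* The function $y$ is entire. We claim that for fixed $j$ and $X^\perp$, outside a set of signs of probability at most $d^{-10}$,

$$|y(z)-y(0)|\le C_1R^2/\sqrt d\qquad(z\in\mathbb C,\ |z|\le2R^2).\tag{2.14}$$

By (2.13), $y'(0)=a_j/d+\sum_{i\ne j}s_iu_i$, where $u_i$ is a multiple of $a_i$ and $\sum|u_i|^2\le C/d$. The polynomial $|\sum s_iu_i|^2-\sum|u_i|^2$ has $L^2$ norm at most

$$\sqrt2\,\max_{i\ne i'}|\rho_{ii'}|\sum|u_i|^2\le C\tau d^{-3/2}.$$

By Lemma 1.3(a) with $p=30$, it exceeds $1/d$ with probability at most $d^{-11}$. Outside this event $|y'(0)|\le C/\sqrt d$.

For $l\ge2$, the $L^{30}$ norm of $y^{(l)}(0)$ is at most $C(\tau/\sqrt d)^l$. Therefore $\sum_{l\ge2}|y^{(l)}(0)|(2R^2)^l/l!$ has $L^{30}$ norm at most $CR^4\tau^2/d$. It exceeds $d^{-1/2}$ with probability at most $d^{-11}$. This proves the claim.

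By Fubini's theorem and Markov's inequality, with probability at least $1-1/d$ the signs have the following property: for every $j$, (2.14) fails only on a set of $X^\perp$ of probability at most $d^{-7}$. Fix such signs, and choose $c_1$ so that $C_1R^2/\sqrt d\le1/(4T)$.

By (2.8), the Taylor series of $DG(\cdot)[a_j/\sqrt d]$ at $y(0)$ converges on the complex ball of radius $1/(4T)$. It represents the function at the real points of this ball, and it differs from its value at the centre by at most $2$. So when (2.14) holds, $Q$ extends holomorphically to $|z|<2R^2$, with $|Q|\le C(d+|X^\perp|)$. For real $t$ we always have $|Q(t)|\le C(d+|X^\perp|+|t|)$.

Suppose (2.14) holds. In $\int e^{it}Q(t)\omega(t)\,dt$, replace the segment $[-R^2,R^2]$ by the other three sides of the rectangle of height $R^2$ above it. For $z=t+iv$ with $0\le v\le R^2$,

$$\big|e^{iz-z^2/(2R^2)}\big|\le e^{-t^2/(2R^2)-v/2}.$$

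On those three sides this is at most $e^{-R^2/2}=d^{-5}$. Adding the real tails and the exceptional set of $X^\perp$, the latter by the Cauchy–Schwarz inequality, we obtain

$$|I_j|\le Cd\,(Rd^{-5}+d^{-7/2})\le Cd^{-5/2}.$$

Hence (2.12) is at most $Cd^{-1/2}$, which is less than $\kappa/2$ for large $d$.

In both cases, some choice of signs satisfies (2.10), (2.11) and the condition found in Step 3 or Step 4. □

**Lemma 2.8.** *There is an absolute $\delta_1\in(0,1/4]$ with the following property. Let $\psi\in C^3(\mathbb R^d)$ satisfy $\|D^j\psi\|\le\delta_1$ for $0\le j\le3$. Let $H\ge8$ and $d'\ge0$, and put*

$$u(p,t,y)=t-\frac{t^2}H-\frac14|p|^2-|y|^2,\qquad(p,t,y)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d'}.$$

*Then $\{u>\psi(p)\}$ is a domain with a self-concordant barrier of parameter $2$.*

*Proof.* The set is nonempty and bounded, and $u-\psi$ is concave. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $U=u-\chi(u)\psi(p)$ and $F=-\log U$. Then $F\to\infty$ at the boundary. Let $h_p$ denote the $p$-component of a direction $h$.

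Where $u<1$, we have $U=u-\psi\le2$. Put $a=DU[h]/U$ and $b=-D^2U[h,h]/U$. Then $b\ge|h_p|^2/(4U)$, $b>0$ for $h\ne0$, and

$$DF[h]=-a,\qquad D^2F[h,h]=a^2+b,\qquad D^3F[h^3]=-2a^3-3ab+D^3\psi[h_p^3]/U.$$

Here $|2a^3+3ab|\le2(a^2+b)^{3/2}$ and $|D^3\psi[h_p^3]|/U\le12\delta_1b^{3/2}$.

Where $u\ge1$, we have $F=-\log u+E$ with $E=-\log(1-\chi(u)\psi/u)$. The computation above, with $\psi=0$, shows that $-\log u$ satisfies (1.4) with $k=3$ and $\vartheta=1$. The term $E$ vanishes for $u\ge2$. For $1\le u\le2$, in the local norm of $-\log u$,

$$|Du[h]|\le2\|h\|,\qquad|D^2u[h,h]|\le2\|h\|^2,\qquad|h_p|\le2\|h\|.$$

So $|D^jE[h^j]|\le C\delta_1\|h\|^j$ for $1\le j\le3$.

In both regions, $F$ satisfies (1.4) with $k=3$ and $\vartheta=1$ up to factors $1+C\delta_1$. For small $\delta_1$, the function $\frac32F$ is the required barrier. □

### 2.1. Proof of Theorem 2.1

*Proof of (i).* Let $F$ be a self-concordant barrier on $K$ with parameter $\nu$. Take $r,\zeta,\varepsilon$ as in Lemma 2.5, and put $\lambda=\varepsilon^{-2}$. Then $V=\lambda F$ is $\varepsilon$-self-concordant. Let $\Lambda$ be as in that lemma.

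Put $M=\lceil\lambda\nu\rceil$. By Lemma 1.1(b), the set

$$\widehat K=\{(x,y)\in K\times\mathbb R^M:|y|<e^{-\lambda F(x)/M}\}$$

is a domain. Its fibre over $x$ has volume proportional to $e^{-V(x)}$. By symmetry in $y$, the barrier of Lemma 1.2 for $\widehat K$, restricted to $y=0$, equals $\Lambda^*$ up to a constant. So $\Lambda^*$ is a barrier on $K$ with parameter $n+M$.

By Lemmas 2.5 and 2.3, for every $a>0$ the function $\widetilde F=a\Lambda^*$ satisfies, in its own local norm,

$$|D^j\widetilde F[h^j]|\le(j-1)!\,\zeta\Big(\frac{24}{r\sqrt a}\Big)^{j-2}\|h\|^j\qquad(j\ge3).$$

Its parameter is $a(n+M)$.

If $k<\infty$, choose

$$r=1,\qquad\zeta=\sqrt{\nu/n},\qquad a=576\,(\nu/n)^{1/(k-2)}.$$

If $k=\infty$, choose

$$r^2=1+\tfrac1{10}\log(n/\nu),\qquad\zeta=1,\qquad a=576/r^2.$$

In both cases $\widetilde F$ has order $k$. Moreover $\lambda=C_0^2e^{10}n/\nu$, so $n+M\le Cn$. This proves (i).

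*Proof of (ii).* Put $m=\lfloor\nu/2\rfloor\ge\nu/4$ and $d=\lfloor n/m\rfloor-1$.

If $d$ is below a constant depending on $k$, take for $K$ a product of $m$ unit balls whose dimensions add up to $n$. It has a self-concordant barrier with parameter $m$. Lemma 1.1(c) gives the lower bound $m\ge c_kn$ on all its lifts, which suffices. So assume that $d$ is large.

*The domain.* Take $q$ and $X_\pm$ from Lemma 2.7 with $\delta_0=\delta_1/8$, and put $\psi(p)=q^*(p)-\frac12|p|^2$. We have $|\psi|\le\delta_0$, and $\nabla\psi(p)=-\nabla\varphi(x)$ at $p=x+\nabla\varphi(x)$. Differentiating twice more gives $\|D^j\psi\|\le8\delta_0=\delta_1$ for $j\le3$.

Let $\eta=c_3/\log^2R$ with $c_3$ small, and let $H=37R^4/\eta$. Put

$$K_0=\{(p,t):t-t^2/H-\tfrac14|p|^2>\psi(p)\}\subset\mathbb R^{d+1}.$$

Let $K$ be the product of $m$ copies of $K_0$, one of which receives the $d'=n-m(d+1)$ extra coordinates allowed in Lemma 2.8. Then $K\subset\mathbb R^n$ has a self-concordant barrier with parameter $2m\le\nu$. Every lift of $K$ is a lift of $K_0^m$.

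*From a barrier to a smooth function.* Let $F$ be a barrier of order $k$ with parameter $\vartheta$ on such a lift. Write $(p_i,t_i)_{i\le m}$ for the image of a point $z$ in $K_0^m$. Normalize $\min F=F(z_0)=0$, and put $\beta=\max(1,\vartheta/m)$. Define

$$J(z)=\sum_{i=1}^m\Big(t_i+\frac14|p_i|^2\Big)+\frac\eta\beta F(z),\qquad G(x_1,\dots,x_m)=\sup_z\Big[\sum_{i=1}^m\langle x_i,p_i\rangle-J(z)\Big].$$

Adding a convex quadratic only increases the local norm. So $J$ satisfies the hypothesis of Lemma 2.3 with $\zeta=1$ and $A=\sqrt{\beta/\eta}$.

Let $\pi z=(p_i)_{i\le m}$. Then $G=J^*\circ\pi^{\mathsf T}$. Since $D^2J\succeq\frac12\pi^{\mathsf T}\pi$, we have $0\preceq D^2G\preceq2I$. Lemma 2.3 therefore gives, in Euclidean norm,

$$\|D^jG\|\le2(j-1)!\,\big(9\sqrt{\beta/\eta}\big)^{j-2}\qquad(2\le j\le k).\tag{2.15}$$

Also $\nabla_{x_i}G$ is the $p$-component of a point of $K_0$, so $|\nabla_{x_i}G|\le C\sqrt H\le d$.

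*The function $G$ approximates $\sum q(x_i)$.* On $K_0$ we have $t+\frac14|p|^2\ge q^*(p)$. Hence $G\le\sum q(x_i)$.

Conversely, let $|x_i|\le3R$ for all $i$. Put $p_i=\nabla q(x_i)$ and $t_i=\frac14|p_i|^2+\psi(p_i)+\eta$. Then $|t_i|\le6R^2$, so $t_i^2/H<\eta$ and $(p_i,t_i)\in K_0$. At this point,

$$\langle x_i,p_i\rangle-t_i-\tfrac14|p_i|^2=q(x_i)-\eta.$$

The left side is a concave function of $(p_i,t_i)$, bounded in absolute value by $CH$ on $K_0$.

Let $z$ be a preimage of $(p_i,t_i)_{i\le m}$, and put $z'=(1-\eta/H)z+(\eta/H)z_0$. By Lemma 1.1(b), $F(z')\le\vartheta\log(H/\eta)$. Using $z'$ in the definition of $G$, we find

$$0\le\sum_iq(x_i)-G(x)\le m\eta\big(C+\log(H/\eta)\big)\le m\kappa,\tag{2.16}$$

provided $c_3$ is small enough.

*The lower bound.* Let $\mathbf X_\pm$ consist of $m$ independent copies of $X_\pm$. By (2.16) and Lemma 2.7(a),

$$\mathbb EG(\mathbf X_+)-\mathbb EG(\mathbf X_-)\ge2m\kappa.$$

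Suppose that $9\sqrt{\beta/\eta}\le T$. By (2.15), $G$ then satisfies (2.8) in each variable $x_i$ when the others are fixed. Replacing one copy at a time and using Lemma 2.7(b), we bound the same difference by $m\kappa$. This is a contradiction, so $\beta>\eta T^2/81$.

For large $d$ the right side exceeds $1$, and therefore $\vartheta>m\eta T^2/81$. Explicitly,

$$\vartheta\ge c_k\,m\,d^{\frac{k-3}{k-2}}\quad(k<\infty),\qquad\qquad\vartheta\ge\frac{c\,md}{(\log d\,\log\log d)^2}\quad(k=\infty).$$

Since $m$ is comparable to $\nu$ and $d$ to $n/\nu$, this proves (ii). □

## 3. Special cases with examples

We now apply Theorem 2.1 to the equations

$$f(w)=F'(w)-b=0,\qquad b\in\mathbb R^n,\tag{3.1}$$

which define the central paths of a barrier $F$. Each has a unique solution $\sigma\in K$.

### 3.1. Result under Smale's condition

For an analytic barrier $F$, the largest value of Smale's invariant, measured in the local norms, is

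$$\gamma(F)=\sup_{w\in K}\ \sup_{j\ge2}\Big\|\frac{f'(w)^{-1}f^{(j)}(w)}{j!}\Big\|_w^{1/(j-1)}.$$

**Theorem 3.1.** *Let $n\ge2$ and $\ell=2+\log(n/2)$. There is a domain $K\subset\mathbb R^n$ with a self-concordant barrier of parameter $2$ such that every analytic self-concordant barrier $F$ with parameter $\vartheta$, on every lift of $K$, satisfies*

$$\gamma(F)\sqrt\vartheta\ge\frac{c\sqrt n}{\ell\log\ell}.$$

*Conversely, every domain in $\mathbb R^n$ with a self-concordant barrier of parameter $2$ has an analytic self-concordant barrier with $\gamma(F)\sqrt\vartheta\le C\sqrt{n/\ell}$.*

*Proof.* By Banach's theorem, $\gamma(F)\le\gamma$ means that $|D^jF[h^j]|\le(j-1)!\,\gamma^{j-2}\|h\|^j$ for all $j\ge3$. So if $\gamma(F)$ is finite, $\gamma(F)^2F$ is a barrier of order $\infty$ with parameter $\gamma(F)^2\vartheta$. Conversely, a barrier of order $\infty$ is analytic and has $\gamma(F)\le1$. Apply Theorem 2.1 with $\nu=2$ and $k=\infty$. □

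To interpret this, suppose that $F'(w)=tb$. The Newton step from $w$ for the equation $F'=t'b$ has local norm at most $\sqrt\vartheta\,|t'/t-1|$. Smale's criterion with the uniform constant $\gamma(F)$ thus guarantees relative steps of order $1/(\gamma(F)\sqrt\vartheta)$.

On the domain of Theorem 3.1, this guaranteed step is at most $n^{-1/2+o(1)}$ for every barrier, while self-concordance guarantees steps of constant size. This compares the guarantees of the two theories. It is not a lower bound for all algorithms.

**Example 3.2.** For $F(w)=-\sum_{i=1}^m\log(b_i-\langle a_i,w\rangle)$ on a polytope,

$$D^jF[h^j]=(j-1)!\sum_i\lambda_i^j,\qquad\lambda_i=\frac{\langle a_i,h\rangle}{b_i-\langle a_i,w\rangle}.$$

Since $\sum|\lambda_i|^j\le(\sum\lambda_i^2)^{j/2}$, this barrier has order $\infty$ and parameter $m$. The gap of Theorem 3.1 therefore does not appear for the logarithmic barrier of linear programming.

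### 3.2. Convergence result under the Nesterov–Nemirovskii condition

**Proposition 3.3.** *A self-concordant barrier $F$ of class $C^4$ has order $4$ if and only if, at every $w_0\in K$, the operator (3.1) satisfies (1.3) in the norm $\|\cdot\|_{w_0}$, with $g''(\alpha)=2/(1-\alpha)^3$, whenever $\|v-w\|+\|w-w_0\|<1$.*

*Proof.* If (1.3) holds, take $w=w_0$ and let $v\to w_0$. This gives $\|D^4F(w_0)\|_{w_0}\le g'''(0)=6$.

Conversely, if $F$ has order $4$, Lemma 1.1(a) gives

$$\|D^4F(w)\|_{w_0}\le6(1-\|w-w_0\|_{w_0})^{-4}=g'''(\|w-w_0\|_{w_0}).$$

Integration along the segment from $w$ to $v$ yields (1.3). □

*Euler's method of order $p$* takes as $w_+$ the Taylor polynomial of degree $p-1$ of $f^{-1}$ at $f(w)$, evaluated at $0$.

**Theorem 3.4.** *Let $p\ge3$. Apply to (3.1) Euler's method of order $p$ or, when $p=3$, any fixed method of the family (1.2).*

*(i) There are $\rho,M>0$, depending only on the method, such that for every barrier of order $p+1$ and every $b$,*

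$$\|w_+-\sigma\|_\sigma\le M\|w-\sigma\|_\sigma^p\qquad\text{whenever }\|w-\sigma\|_\sigma\le\rho.\tag{3.2}$$

*(ii) Suppose that a self-concordant barrier $F$ of class $C^{p+1}$ satisfies (3.2) for every $b$, with a common $M$ and with $\rho$ possibly depending on $b$. Then $A^2F$ has order $p+1$, where $A$ depends only on $M$ and the method.*

*Consequently, fix the method and a sufficiently large $M$, and let $2\le\nu\le n$. Over domains in $\mathbb R^n$ with a self-concordant barrier of parameter $\nu$, the worst-case parameter needed for a $C^{p+1}$ self-concordant barrier to satisfy (3.2) has the exact order*

$$\nu^{\frac1{p-1}}\,n^{\frac{p-2}{p-1}}.$$

*Proof.* Consider first (1.2). Put $e=w-\sigma$, $u=f'(w)^{-1}f(w)$, $B=f'(w)^{-1}f''(w)$ and $Q=f'(w)^{-1}f'''(w)$. Taylor's formula gives

$$u=e-\tfrac12B(e,e)+\tfrac16Q(e,e,e)+o(\|e\|^3).$$

Since $L_f(w)=B(u,\cdot)$, it follows that

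$$w_+-\sigma=\big(\tfrac12-S_2\big)B(e,B(e,e))-\tfrac16Q(e,e,e)+o(\|e\|^3).\tag{3.3}$$

If $F$ has order $4$, Lemma 1.1(a) bounds $(f')^{-1}$, $f''$ and $f'''$ by absolute constants on $\|e\|_\sigma\le1/2$, in the norm at $\sigma$. All terms in (3.3) are then $O(\|e\|_\sigma^3)$ uniformly for small $e$, which proves (i).

Under the hypothesis of (ii), we have $\|B\|_\sigma\le2$ at $w=\sigma$. So (3.3) gives

$$|D^4F(\sigma)[h^4]|\le6\big(M+|2-4S_2|\big)\|h\|_\sigma^4.$$

Every point of $K$ occurs as some $\sigma$. Hence $A^2=\max(1,M+|2-4S_2|)$ works.

For Euler's method put $\theta=F'(w)$. Since $(F')^{-1}=\nabla F^*$,

$$\sigma-w_+=\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}\,D^{p+1}F^*\big(\theta+t(b-\theta)\big)\big[(b-\theta)^p,\cdot\big]\,dt.\tag{3.4}$$

If $\|e\|_\sigma\le1/4$, the norm of $b-\theta$ in the local norm of $F^*$ at $b$ is at most $2\|e\|_\sigma$. Lemmas 2.3 and 1.1(a) now give (i).

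For (ii), let $w\to\sigma$ in (3.4). This gives $\|D^{p+1}F^*\|\le p!\,M$ everywhere, in the local norms. Let $h$ have local norm one at $b$. By Lemma 1.1(a), the derivatives of orders $2$ and $p+1$ of $t\mapsto F^*(b+th)$ are bounded on $[-\frac12,\frac12]$ in terms of $p$ and $M$. Taylor's formula and the equivalence of norms on polynomials of fixed degree bound the intermediate derivatives at $0$. Lemma 2.3, applied to $F^*$, then gives

$$|D^jF[h^j]|\le(j-1)!\,A^{j-2}\|h\|^j\qquad(3\le j\le p+1)$$

with $A=A(p,M)$. This proves (ii).

The last assertion follows from Theorem 2.1 with $k=p+1$. □

**Example 3.5.** On $K=(-1,1)$ let

$$F(w)=-2\log(1-w^2)+\varepsilon|w|^{7/2}.$$

The first term $F_0$ satisfies $F_0''\ge4$ and $|F_0'''|\le\sqrt2\,(F_0'')^{3/2}$. The second is convex, with its first three derivatives of size $O(\varepsilon)$. So $F$ is a self-concordant barrier for small $\varepsilon>0$. For $b=0$ and $w\downarrow0$, every method (1.2) gives

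$$w_+=-\tfrac{21}{64}\,\varepsilon\,w^{5/2}+O(w^3).$$

Thus self-concordance alone does not give cubic convergence. Nor does it give (1.3) with $g''(\alpha)=2\mu/(1-\alpha)^3$, because $F'''$ is not Lipschitz at $0$.

## 4. Conclusion

The conditions of Smale and of Nesterov–Nemirovskii are far from equivalent, even when the barrier can be chosen freely and variables can be added. Consider bounded convex domains in $\mathbb R^n$ with a self-concordant barrier of parameter $\nu\in[2,n]$. In the worst case, controlling a fixed number $k\ge4$ of derivatives requires a parameter of exact order $n(\nu/n)^{1/(k-2)}$, and Smale's condition requires $n$ up to powers of $2+\log(n/\nu)$. The finite order bounds also give the price of uniform higher order convergence for Euler's methods and for the MNL family. The exact logarithmic factor in Smale's case remains open.
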